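# Binary Pseudocoresets: Matching Size Bounds for Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian pseudocoreset replaces a large dataset with a few weighted synthetic points. Its known advantages over a subset of the data come from moving these points continuously. We determine how much advantage survives when the data lie in $\{0,1\}^d$ and the synthetic points must lie there too. Suppose the pairwise frequencies of $N$ datapoints are a constant margin inside the feasible region, in a sense that covers large samples from every Ising model of bounded width. We prove that $O(d\log(dN))$ positively weighted binary points then reproduce these frequencies *exactly*, and hence reproduce the Ising posterior under every prior. The classical bound, from Carathéodory's theorem, is $O(d^2)$. We also prove a matching lower bound. For an Ising model with a uniform prior and $N\ge d^{2+\eta}$ observations drawn from the model, with high probability the optimal binary pseudocoreset has size $\Theta(\min\{d^2,d\log N\})$ and the optimal coreset has size $\Theta(d^2)$. This holds at every Kullback–Leibler (KL) tolerance from $0$ to $\sqrt N/(20d)$. The upper bound is an existence result, and it fails without the margin.

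## 1 Introduction

Many large datasets are tables of bits: symptoms present or absent, items bought or not, survey answers of yes or no. A summary of such a table is most convenient when it is itself a short table of bits with a weight on each row. Every row is then a valid record, and the summary can be passed to any procedure that accepts weighted data.

Bayesian coresets [2, 3] obtain such a summary by selecting rows of the original table. In exponential families they can be exact [4], but under regularity conditions they need at least as many points as the model has parameters [5]. Manousakas, Xu, Mascolo and Campbell [1] proposed using synthetic rows, forming a *pseudocoreset*. They showed that one synthetic point is exact for a Gaussian mean, while the error of the best coreset grows with dimension. Their example averages datapoints, and their algorithm and its successors [6, 7] differentiate with respect to the synthetic points. Neither operation keeps a record binary.

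For models with pairwise interactions, an exact summary is a distribution of small support with prescribed one- and two-way marginals. Support size $O(d^2)$ always suffices [8], and is necessary for some marginals [9]. Approximate Carathéodory theorems [10, 11] and spectral sparsification [12, 13] use fewer points, at a cost polynomial in the inverse error. This is too expensive for posterior inference, where the required accuracy improves polynomially with $N$. At interior points the dependence can be made logarithmic [10], but in Euclidean geometry the leading factor is again of order $d^2$.

In this paper we show that binary pseudodata save a factor of order $d/\log N$, and that this is the limit. For data with a constant margin, $O(d\log(dN))$ binary points are exact (Theorem 3). For a well-specified Ising model with a uniform prior and $N\ge d^{2+\eta}$, every pseudocoreset with at most a small constant times $\min\{d^2,d\log N\}$ points has polynomially large error (Theorem 1). So the optimal size grows with $N$ even though the model has finite-dimensional sufficient statistics. The advantage over coresets disappears once $\log N$ is of order $d$. To our knowledge, neither the subquadratic exact bound nor the lower bound was previously known.

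## 2 Bayesian Pseudocoresets

Throughout, $d\ge3$, $p:=d(d+1)/2$, and the data are $x_1,\dots,x_N\in\{0,1\}^d$. A *pseudocoreset* of size $M$ is a measure $\nu=\sum_{m=1}^M w_m\delta_{u_m}$ with $u_m\in\{0,1\}^d$ and $w_m\ge0$. It is a *coreset* if every $u_m$ is a datapoint. Given a log-likelihood $f$ and a prior $\pi_0$, it approximates the posterior $\pi$ by

$$\pi_{u,w}(\theta)\propto\exp\Big(\sum_{m=1}^M w_mf(u_m,\theta)\Big)\pi_0(\theta).$$

As in [1], we measure error by $\mathrm{D_{KL}}(\pi_{u,w}\|\pi)$.

Let $\phi(x):=\big((x_i)_i,(x_ix_j)_{i<j}\big)\in\mathbb R^p$. The Ising model is

$$f(x,\theta)=\log P_\theta(x)=\langle\theta,\phi(x)\rangle-\psi(\theta),$$

where $\psi$ is the log normalizer. The *width* of $\theta$ is $\max_i\big(|\theta_i|+\sum_{j\ne i}|\theta_{ij}|\big)$.

For a finite measure $\nu$ on $[0,1]^d$, write $\Phi(\nu):=\int(1,\phi)\,d\nu\in\mathbb R^{p+1}$. Let $\hat\tau:=N^{-1}\sum_n\phi(x_n)$. We call a pseudocoreset *exact* if $\Phi(\nu)=N(1,\hat\tau)$. In that case $\pi_{u,w}=\pi$ for every prior.

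The letters $c,C$ denote positive constants, with subscripts indicating dependence. For matrices, $\|\cdot\|$ is the operator norm.

### 2.1 Binary data

If pseudodata could be arbitrary real vectors, $2d$ points would be exact for every $N$. One would place a symmetric pair on each principal axis of the empirical covariance. Our first result shows that binary points cannot achieve this, even approximately and with unrestricted nonnegative weights.

**Theorem 1.** *Fix $\beta,\eta>0$ and let $N\ge d^{2+\eta}$. Let $\pi_0$ be uniform on $[-\beta/d,\beta/d]^p$, draw $\theta^\star\sim\pi_0$, and draw the data i.i.d. from $P_{\theta^\star}$. There is $c=c_{\beta,\eta}>0$ such that, with probability tending to one as $d\to\infty$,*

$$\mathrm{D_{KL}}(\pi_{u,w}\|\pi)>\frac{\sqrt N}{20d}$$

*for every pseudocoreset of size at most $c\min\{d^2,d\log N\}$ and every coreset of size at most $cd^2$.*

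The proof, in Supp. A, is a volume comparison. An accurate summary conveys order $d^2\log N$ bits about $\theta^\star$. A binary pseudopoint supplies $d$ bits through its location, and only $O(\log N)$ useful bits through its weight.

## 3 Exact Binary Pseudocoresets

To match Theorem 1, a construction must put a constant fraction of the bits in its table to use while keeping all weights nonnegative. This is possible when the marginals are not extreme.

**Definition 2** (Margin). Let $\gamma\in(0,1/2]$. A vector $\tau\in\mathbb R^p$ has *margin* $\gamma$ if $\tau=\mathbb E\phi(Z)$ for some random vector $Z\in[\gamma,1-\gamma]^d$.

Equivalently, $\tau$ lists the marginals of some distribution on $\{0,1\}^d$ after each bit is flipped independently with probability $\gamma$. That distribution is arbitrary, so strong and dense correlations are allowed.

**Theorem 3.** *Suppose $\tau$ has margin $\gamma$ and $N\tau\in\mathbb Z^p$ for a positive integer $N$. Then $N(1,\tau)=\Phi(\nu)$ for a pseudocoreset $\nu$ of size at most*

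$$\min\{p+1,\ C_\gamma\,d\log(dN)\}.$$

*In particular, a dataset for which $\hat\tau$ has margin $\gamma$ has an exact pseudocoreset of this size.*

The construction has two parts. The first makes the error very small, and the second removes what remains.

### 3.1 Layered approximation

**Proposition 4.** *Suppose $\tau$ has margin $\gamma$ and $y\in\mathbb R^{p+1}$ satisfies $\|y-(1,\tau)\|_\infty\le c_\gamma/d$. Then:*

*(a) $y=\Phi(\nu)$ for some measure $\nu$ on $[\gamma/2,1-\gamma/2]^d$.*

*(b) For each integer $J\ge0$, some pseudocoreset $\nu$ of size at most $C_\gamma d(\log d+J)$ satisfies $\|\Phi(\nu)-y\|_\infty\le2^{-J}$.*

The proof, in Supp. B, uses one layer of $O(d\log d)$ points followed by layers of $O(d)$ points with geometrically decreasing weights. Each layer corrects the error of the previous one. Rescaling the residual in this way is a known device [10].

The difficulty is to find a norm in which $O(d)$ points give a small error *and* every small error can be corrected by a nonnegative measure on the cube. We use the operator norm relative to $I+\mathrm{Cov}(Z)/\log d$. The first property then follows from spectral sparsification [12, 13]. For the second, we combine Gaussian sign rounding, as used by Nesterov [14], with Gaussian truncation, as used by Charikar and Wirth [15].

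### 3.2 Absorbing the residual

Adding layers does not by itself make the error zero. We therefore set aside a small piece of the target that remains cheap to represent after *any* small integer perturbation.

**Proposition 5.** *For each integer $R\ge d$ there is $a\in\mathbb Z^{p+1}$ with $\|a\|_\infty\le CR^8$ such that every $y\in\mathbb Z^{p+1}$ with $\|y-a\|_\infty\le R$ equals $\Phi(\nu)$ for a pseudocoreset $\nu$ of size at most $Cd\log R$.*

The proof is in Supp. C. Reserving such a piece follows the absorbing method in combinatorics [16]. The Fourier estimate is in the spirit of [17, 18], but we need only approximate translation invariance in place of a local limit theorem. This is what allows far fewer points than constraints.

*Proof of Theorem 3.* Rounding the coordinates of $Z$ independently to bits preserves $\mathbb E\phi$. So $\tau$ lies in the convex hull of $\phi(\{0,1\}^d)$, and Carathéodory's theorem gives the bound $p+1$.

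For the other bound, set $R:=k(dN)^2$ and $Q:=NR^{10}$, where $k$ is a large integer depending only on $\gamma$. Take $a$ from Proposition 5. Then $\|a/Q\|_\infty\le C/R^2\le c_\gamma/d$.

Apply Proposition 4(b) to $y=(1,\tau)-a/Q$ with $J=\lceil\log_2Q\rceil$. The resulting $\nu$ has size $M\le C_\gamma d\log R$, with $C_\gamma$ independent of $k$. Since $d\le\sqrt R$, we have $M+1\le R$ when $k$ is large.

Obtain $\nu'$ by rounding each weight of $Q\nu$ down to an integer. Then $Q(1,\tau)-\Phi(\nu')$ is an integer vector, and

$$\|Q(1,\tau)-\Phi(\nu')-a\|_\infty=\|Qy-\Phi(\nu')\|_\infty\le1+M\le R.$$

By Proposition 5 this vector equals $\Phi(\nu'')$ for a pseudocoreset $\nu''$ of size at most $Cd\log R$. The measure $(N/Q)(\nu'+\nu'')$ has the required moments and size. ∎

### 3.3 Private summaries

Suppose $N$ is public and a differentially private mechanism releases the counts $N\hat\tau$ with integer noise. We may output a smallest pseudocoreset of total weight $N$ with exactly the released counts, or the empty one if none exists. This is post-processing, so it has no further privacy cost.

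If $\hat\tau$ has margin $\gamma$ and each noise coordinate has magnitude at most $c_\gamma N/d$, then the released frequencies have margin $\gamma/2$ by Proposition 4(a). The output therefore has size $O_\gamma(d\log(dN))$ and adds no error to that of the mechanism. We make no claim about running time. For worst-case data, private generation of binary records that preserve two-way marginals is cryptographically hard [19].

## 4 Applications

**Ising models.** The margin condition holds at every bounded width, with no high-temperature assumption. The proof is in Supp. D.

**Proposition 6.** *(a) If $\theta$ has width at most $\beta$, then $\mathbb E_{P_\theta}\phi$ has margin $e^{-3\beta}/3$.*

*(b) If the data are i.i.d. from any distribution $P$ on $\{0,1\}^d$ for which $\mathbb E_P\phi$ has margin $\gamma$, then $\hat\tau$ has margin $\gamma/2$ with probability at least $1-2(d+1)\exp\big(-c_\gamma N/(d\log d)\big)$.*

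Thus $N\ge C_\beta d\log^2d$ samples from any Ising model of width at most $\beta$ admit, with high probability, an exact pseudocoreset of size $O_\beta(d\log N)$. The prior in Theorem 1 is supported on such models. Carathéodory's theorem also gives an exact coreset of size at most $p+1$. Combining these facts with Theorem 1 determines both optimal sizes.

**Corollary 7.** *In the setting of Theorem 1, the following holds with probability tending to one, simultaneously for all $0\le\varepsilon\le\sqrt N/(20d)$. The smallest size achieving KL error at most $\varepsilon$ is*

$$\Theta\big(\min\{d^2,\ d\log N\}\big)\ \text{ for pseudocoresets},\qquad\Theta(d^2)\ \text{ for coresets}.$$

*The constants depend only on $\beta$ and $\eta$.*

**Linear regression with binary features.** Consider Gaussian linear regression of real responses on $(1,x_n)$, where $\hat\tau$ has margin $\gamma$. Since $u_i^2=u_i$ for bits, an exact pseudocoreset for the features has the same weighted Gram matrix as the data.

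Give $u_m$ the response $\langle\hat\theta,(1,u_m)\rangle$, where $\hat\theta$ is a least-squares solution with residual sum of squares $\mathrm{RSS}$. Then split one point of weight $w_1>0$ into two equal halves, with responses shifted by $\pm\sqrt{\mathrm{RSS}/w_1}$. The weighted sum of squares now equals that of the data at every $\theta$, and the total weight is $N$. So $O_\gamma(d\log(dN))$ records preserve the posterior under every prior on the coefficients and noise variance.

**Small sample spaces.** Let $q_1,\dots,q_d\in[\gamma,1-\gamma]$ be multiples of $1/N$. Apply Theorem 3 to $\tau=\phi(q)$ with denominator $N^2$. This gives exactly pairwise independent bits with means $q_i$, on a nonuniform sample space of size $O_\gamma(d\log(dN))$. For unrestricted means, quadratic size can be necessary [9].

**Data without a margin.** A standard clique-covering example shows that Theorem 3 needs some margin condition. Split the coordinates into two nearly equal groups, and take the datapoints $e_i+e_j$ with $i$ and $j$ in different groups. No positively weighted point of an exact pseudocoreset can have two ones in the same group. Each point therefore covers at most one cross pair, and $\lfloor d^2/4\rfloor$ points are required.

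## 5 Conclusion

We determined, up to constants, the optimal size of a binary pseudocoreset for a well-specified Ising model with a uniform prior and $N\ge d^{2+\eta}$. Synthetic records improve on real ones by a factor of order $\max\{1,d/\log N\}$, and a lossless summary needs only a constant factor more points than a crude one. Two questions remain open. One is whether the exact construction can be made efficient. The other is whether interactions of order $k$ admit exact summaries of size $O(d^{k-1}\log(dN))$ under a similar margin condition.

## Broader Impact

This work is theoretical. Our summaries preserve only one- and two-way frequencies, so higher-order patterns in them may be artifacts. Their rows look like real records, which invites misreading. An exact summary also reveals all pairwise counts, and is not private merely because it is synthetic.

---

# Supplementary Material

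## A Proof of the Lower Bound

Let $\Theta:=[-\beta/d,\beta/d]^p$ and $\mu(\theta):=\mathbb E_{P_\theta}\phi$, and define

$$B(\tau,s):=\{\theta\in\Theta:\|\mu(\theta)-\tau\|_\infty\le s\}.$$

Set

$$\Lambda:=\sqrt N/d,\qquad r:=d^{-1/2}N^{-1/4},\qquad\zeta:=\eta/(4+2\eta).$$

Then $Nr^2=\Lambda\ge N^\zeta$ and $rd=\Lambda^{-1/2}$. For $\theta\in\Theta$, each value of a bit has conditional probability at least $b:=(1+e^\beta)^{-1}$ given any of the other bits. Throughout, $d$ is large and $M\le d^2$.

### A.1 Prior volume

We claim that for all $\tau$ and $s$,

$$\pi_0(B(\tau,s))\le(C_\beta sd)^p.\tag{1}$$

The map $\mu=\nabla\psi$ is injective, with Jacobian $\mathrm{Cov}_\theta(\phi)$. Order the coordinates of $\phi$ with the linear ones first. The Jacobian determinant is the product of the squared $L^2(P_\theta)$ distances from each coordinate to the span of the constants and the earlier coordinates.

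For $x_i$, conditioning on the other bits shows that the squared distance is at least $b(1-b)$.

For $x_ix_j$, condition on all bits other than $i$ and $j$. Every combination of the other coordinates becomes affine in $(x_i,x_j)$, so the residual has mixed second difference $1$. It therefore has magnitude at least $1/4$ at one of the four configurations. Each configuration has conditional probability at least $b^2$, so the squared distance is at least $b^2/16$.

Hence the determinant is at least $(b^2/16)^p$. Since the prior density is $(d/2\beta)^p$, a change of variables gives (1).

### A.2 Locations reachable from a fixed support

**Lemma 8.** *For each list $u=(u_1,\dots,u_M)$ there is a set $\mathcal T(u)\subset\mathbb R^p$ of at most $N^{5M}$ points with the following property. If $\pi_{u,w}(B(\tau,r))\ge0.9$ for some $w\ge0$, then $\tau$ is within $\ell_\infty$ distance $6r$ of $\mathcal T(u)$.*

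*Proof.* We first reduce to total weight $W:=\sum_mw_m\le N^2$. Suppose $W\ge N^2$. Put $\ell:=W^{-1}\sum_mw_mf(u_m,\cdot)$, and let $\hat\theta$ maximize $\ell$ on $\Theta$. By first-order optimality and Pinsker's inequality,

$$\ell(\hat\theta)-\ell(\theta)=\langle\nabla\ell(\hat\theta),\hat\theta-\theta\rangle+\mathrm{D_{KL}}(P_{\hat\theta}\|P_\theta)\ge2\|\mu(\theta)-\mu(\hat\theta)\|_\infty^2.$$

The function $V:=W(\ell(\hat\theta)-\ell)$ is convex and vanishes at $\hat\theta$, so

$$\int_\Theta e^{-V/2}\le\int_\Theta e^{-V((\theta+\hat\theta)/2)}\,d\theta\le2^p\int_\Theta e^{-V}.$$

Markov's inequality applied to $e^{V/2}$ gives

$$\pi_{u,w}\big(B(\mu(\hat\theta),r)\big)\ge1-2^pe^{-Wr^2}\ge0.9.$$

This set must therefore meet $B(\tau,r)$, so it is contained in $B(\tau,3r)$. Rescaling $w$ to total weight $N^2$ leaves $\ell$ and $\hat\theta$ unchanged, and the last display still holds. So in all cases some weights of total at most $N^2$ give mass at least $0.9$ to $B(\tau,3r)$.

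Round these weights down to multiples of $N^{-2}$. Since $|f|\le d\log(1/b)$, the log-likelihood changes uniformly by at most $Md\log(1/b)/N^2=o(1)$. The mass of $B(\tau,3r)$ thus stays above $1/2$.

There are at most $(N^4+1)^M\le N^{5M}$ rounded weight vectors. For each one whose posterior gives mass above $1/2$ to some set $B(\tau',3r)$, put one such $\tau'$ in $\mathcal T(u)$. Two sets of mass above $1/2$ intersect, so $\|\tau-\tau'\|_\infty\le6r$. ∎

### A.3 Proof of Theorem 1

Given the data, $\theta^\star$ has law $\pi$. By Hoeffding's inequality,

$$\mathbb E\,\pi\big(B(\hat\tau,r)^c\big)=\mathbb P\big(\|\mu(\theta^\star)-\hat\tau\|_\infty>r\big)\le2pe^{-2\Lambda}.$$

So with probability $1-o(1)$, both $\theta^\star\in B(\hat\tau,r)$ and $\pi(B(\hat\tau,r)^c)\le e^{-\Lambda}$. Call this event $\mathcal E$.

For any distribution $\rho$ and event $E$, we have $\mathrm{D_{KL}}(\rho\|\pi)\ge\rho(E)\log(1/\pi(E))-\log2$. On $\mathcal E$, a pseudocoreset with error at most $\Lambda/20$ therefore gives mass at least $0.9$ to $B(\hat\tau,r)$. By Lemma 8, its support $u$ satisfies

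$$\theta^\star\in F(u):=\bigcup_{\tau\in\mathcal T(u)}B(\tau,7r).$$

By (1), for large $d$,

$$\pi_0(F(u))\le N^{5M}(C_\beta\Lambda^{-1/2})^p\le N^{5M-\zeta p/4}.\tag{2}$$

Padding with zero weights, it suffices to treat the largest permitted $M$.

**Pseudocoresets.** There are $2^{Md}$ lists $u$. By (2), the probability that $\theta^\star\in F(u)$ for some $u$ is at most $2^{Md}N^{5M-\zeta p/4}$. This tends to zero when $M\le c\min\{d^2,d\log N\}$ and $c$ is small.

**Coresets.** There are at most $N^M$ index sets $I\subseteq[N]$ of size $M$, but the points $x_I$ depend on $\theta^\star$. Let $\chi(\theta):=2^d\sum_xP_\theta(x)^2$. For independent uniform $x,x'\in\{0,1\}^d$, Jensen's inequality gives

$$\chi(\theta)\le\mathbb E_{x,x'}\,e^{2\langle\theta,\phi(x)-\phi(x')\rangle}.$$

Hoeffding's lemma then gives $\mathbb E_{\pi_0}\chi\le e^{2\beta^2p/d^2}\le e^{2\beta^2}$. Hence $\chi(\theta^\star)\le N$ with probability $1-o(1)$.

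The pair $(\theta^\star,x_I)$ has density $\prod_m2^dP_\theta(u_m)$ relative to the product of $\pi_0$ and the uniform law on lists. By the Cauchy–Schwarz inequality and (2),

$$\mathbb P\big(\theta^\star\in F(x_I),\ \chi(\theta^\star)\le N\big)\le\big(N^M\max_u\pi_0(F(u))\big)^{1/2}\le N^{3M-\zeta p/8}.$$

The union bound over $I$ tends to zero when $M\le cd^2$ and $c$ is small. ∎

## B Proof of the Layered Approximation

### B.1 Bounded vectors with prescribed correlations

**Lemma 9.** *Let $\Sigma\succeq0$ be a $d\times d$ matrix with diagonal entries at most $1$, and let $0\preceq S\preceq I+\Sigma/\log d$. There is a mean-zero random vector $Y\in[-8,8]^d$ with $\mathbb EY_iY_j=S_{ij}$ for all $i\ne j$.*

*Proof.* Let $F:=[\,I,\ (\Sigma/\log d)^{1/2}\,]$ and $F^+:=F^T(FF^T)^{-1}$. The matrix $\Gamma:=F^+S(F^+)^T$ satisfies $0\preceq\Gamma\preceq I$ and $F\Gamma F^T=S$. Draw $(g,g')\sim\mathcal N(0,\Gamma)$, and put $V:=g$ and $U:=(\Sigma/\log d)^{1/2}g'$. Then

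$$\mathrm{Cov}(U+V)=S,\qquad\mathrm{Cov}(V)\preceq I,\qquad\mathrm{Cov}(U)\preceq\Sigma/\log d.$$

For $G\in\{U,V\}$, let $\lambda_i:=\mathbb P(|G_i|\le3)$. Define $\bar G_i$ by clipping $G_i$ to $[-3,3]$ and dividing by $\lambda_i$. The residual $h_i(G_i):=\bar G_i-G_i$ is odd and Lipschitz, with

$$\mathbb Eh_i'(G_i)=0,\qquad\mathbb Eh_i'(G_i)^2=(1-\lambda_i)/\lambda_i.$$

By Gaussian integration by parts, each residual is uncorrelated with both $U$ and $V$. The Gaussian Poincaré inequality, applied to $\sum_ia_ih_i(G_i)$, gives

$$\|\mathrm{Cov}(\bar G-G)\|\le\|\mathrm{Cov}(G)\|\,\max_i(1-\lambda_i)/\lambda_i.$$

For $V$ we have $1-\lambda_i\le0.003$. For $U$ we have $1-\lambda_i\le2d^{-9/2}$ and $\|\mathrm{Cov}(U)\|\le d$. In both cases the right side is at most $1/20$. Consequently

$$\mathrm{Cov}(\bar U+\bar V)=S+D,\qquad0\preceq D\preceq I/5.$$

It remains to cancel $D$ off the diagonal. Let $D'$ be $\pi/2$ times the off-diagonal part of $D$, so that $\|D'\|\le\pi/5$. The operator norm is submultiplicative under entrywise products, so the entrywise sine satisfies $\|\sin D'\|\le\sinh(\pi/5)<1$. Thus $I-\sin D'$ is a correlation matrix.

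Let $\sigma$ be the sign vector of an independent centered Gaussian with this covariance. The arcsine identity for Gaussian signs gives $\mathbb E\sigma_i\sigma_j=-D_{ij}$ for $i\ne j$. Take $Y:=\bar U+\bar V+\sigma$. Since every $\lambda_i\ge0.98$, we have $|Y_i|\le8$. ∎

### B.2 A feasible neighborhood

Let $Z$ witness the margin of $\tau$, with mean $\bar z$ and covariance $\Sigma$. For a finite measure $\nu$ on $[0,1]^d$, define

$$v(x):=(1,x-\bar z),\qquad H(\nu):=\int vv^T\,d\nu,$$

with rows and columns indexed by $0,\dots,d$. Write $H\equiv H'$ if two symmetric matrices agree except possibly at the entries $(i,i)$ with $i\ge1$.

The remaining entries of $H(\nu)$ are an invertible linear function of $\Phi(\nu)$. Each is a combination of at most four coordinates of $\Phi(\nu)$, with coefficients in $[-1,1]$.

Set $\kappa:=(\gamma/32)^2$ and $\alpha:=\gamma/2$, and define

$$H_\star:=\mathrm{diag}(1,\Sigma),\qquad A:=\mathrm{diag}\big(1,\ \kappa(I+\Sigma/\log d)\big),\qquad\|H\|_A:=\|A^{-1/2}HA^{-1/2}\|.$$

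Then $H_\star$ is the matrix of the law of $Z$, and we have $A\succeq\kappa I$ and $H_\star\preceq\kappa^{-1}(\log d)A$. Call $H$ *feasible* if $H\equiv H(\nu)$ for a measure $\nu$ on $[\gamma/2,1-\gamma/2]^d$.

**Lemma 10.** *(a) If $\|H-A\|_A\le1/2$, then $H$ is feasible.*

*(b) $H_\star\equiv H_{\rm top}+\alpha A$ for a feasible $H_{\rm top}$ with $0\preceq H_{\rm top}\preceq H_\star$.*

*(c) If $\|H-H_\star\|_A\le\alpha/2$, then $H$ is feasible.*

*Proof.* (a) We have $A/2\preceq H\preceq3A/2$. Write

$$H=t\begin{pmatrix}1&h^T\\h&S+hh^T\end{pmatrix}.$$

Then $t\in[1/2,3/2]$, $S\succeq0$, and $S+hh^T\preceq3\kappa(I+\Sigma/\log d)$. Since $\Sigma_{ii}\le1/4$, it follows that $|h_i|\le2\sqrt\kappa$.

Lemma 9, rescaled, gives a mean-zero $Y$ with off-diagonal covariances $S_{ij}$ and $|Y_i|\le8\sqrt{3\kappa}\le14\sqrt\kappa$. Take $\nu$ to be $t$ times the law of $\bar z+h+Y$. Its support is as required because $16\sqrt\kappa=\gamma/2$.

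(b) Define $s>0$ by $(1-\alpha)s^2=1-\alpha\kappa/\log d$. Since $\alpha\le1/4$, we have $1\le s\le1+\alpha$. Hence $\bar z+s(Z-\bar z)$ lies in $[\gamma/2,1-\gamma/2]^d$. Its law, multiplied by $1-\alpha$, has the matrix

$$H_{\rm top}=\mathrm{diag}\big(1-\alpha,\ (1-\alpha\kappa/\log d)\Sigma\big),$$

which has the stated properties.

(c) Write $H\equiv H_{\rm top}+\alpha\big(A+(H-H_\star)/\alpha\big)$ and apply (a) and (b). ∎

### B.3 Sparsifying one layer

We use the following theorem of Cohen, Nelson and Woodruff [13], which extends [12]. Given finitely many vectors $a_i$ with $B=\sum_ia_ia_i^T$, and given $\epsilon>0$, there are weights $s_i\ge0$ such that $\|\sum_is_ia_ia_i^T-B\|\le\epsilon$ and at most $C\|B\|\,\mathrm{tr}(B)/\epsilon^2$ of the weights are nonzero.

**Lemma 11.** *Suppose $H$ is feasible, $H_{00}\le2$, and $0\preceq H\preceq LA$ with $L\ge1$. For every $\epsilon>0$ there is a pseudocoreset $\nu$ of size at most $C_\gamma Ld/\epsilon^2$ such that $H(\nu)\equiv H+E$ with $\|E\|_A\le\epsilon$.*

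*Proof.* Take a measure witnessing feasibility and round its coordinates independently to bits. This preserves $\Phi$, so it yields a measure $\nu^\circ$ on $\{0,1\}^d$ with $H(\nu^\circ)\equiv H$.

The difference $H(\nu^\circ)-H$ is diagonal, with entries at most $2$. So $B:=A^{-1/2}H(\nu^\circ)A^{-1/2}$ satisfies $\|B\|\le L+2/\kappa$. Since $\|v(x)\|_2^2\le d+1$, we also have $\mathrm{tr}(B)\le2(d+1)/\kappa$. Apply the theorem above to the vectors $\sqrt{\nu^\circ(\{x\})}\,A^{-1/2}v(x)$. ∎

### B.4 Proof of Proposition 4

Let $H$ be the matrix corresponding to $y$, with its entries $(i,i)$, $i\ge1$, copied from $H_\star$. Then

$$\|H-H_\star\|_A\le4\kappa^{-1}(d+1)\|y-(1,\tau)\|_\infty\le\alpha/8$$

when $c_\gamma$ is small. Part (a) follows from Lemma 10(c).

For part (b), apply Lemma 11 to $H_{\rm top}$ with $L=\kappa^{-1}\log d$ and $\epsilon=\alpha/8$. This gives $\nu_0$ of size at most $C_\gamma d\log d$, with error $E$. Put $H_0:=A+(H-H_\star-E)/\alpha$. Then

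$$H\equiv H(\nu_0)+\alpha H_0,\qquad\|H_0-A\|_A\le1/4.$$

Suppose inductively that $\|H_j-A\|_A\le1/4$. Then $2H_j-A$ lies between $A/2$ and $3A/2$, and is feasible by Lemma 10(a). Lemma 11 gives $\nu_{j+1}$ of size at most $C_\gamma d$ with $H(\nu_{j+1})\equiv2H_j-A+E_j$ and $\|E_j\|_A\le1/4$. Setting $H_{j+1}:=A-E_j$, we obtain

$$H_j\equiv\tfrac12H(\nu_{j+1})+\tfrac12H_{j+1},\qquad\|H_{j+1}-A\|_A\le1/4.$$

After $J$ steps, the pseudocoreset $\nu:=\nu_0+\alpha\sum_{j=1}^J2^{-j}\nu_j$ satisfies $H\equiv H(\nu)+\alpha2^{-J}H_J$. By Lemma 10(a), the last term is represented by a measure on $[0,1]^d$ of mass at most $2^{-J}$. Hence $\|y-\Phi(\nu)\|_\infty\le2^{-J}$. ∎

## C Proof of the Absorbing Property

Let $q:=\binom d2$. For integers $K$ and $W$, draw $u_1,\dots,u_K$ uniformly from $\{0,1\}^d$ and $w_1,\dots,w_K$ uniformly from $\{1,\dots,W\}$, all independently. Define $G\in\mathbb Z^q$ by $G_{ij}:=\sum_mw_mu_{mi}u_{mj}$.

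**Lemma 12.** *There are universal constants $C_1,C_2\ge1$ such that, if $W\ge\max\{d,7\}$ and $K=\lceil C_1d\log W\rceil$, then the total variation distance satisfies*

$$\mathrm{TV}(G,G+z)\le C_2\|z\|_1/W\qquad\text{for all }z\in\mathbb Z^q.$$

*Proof.* By the triangle inequality, it suffices to treat a unit shift in one coordinate $ij$. Condition on the weights and on the vectors $u_m':=(u_{ml})_{l\ne j}$. This fixes all coordinates of $G$ except

$$(G_{lj})_{l\ne j}=\sum_mu_{mj}\,w_mu_m'\in\mathbb Z^{d-1}.$$

Let $P$ be the conditional mass function of this vector, and let $\nabla$ be the difference operator in coordinate $i$. It suffices to prove $\mathbb E\|\nabla P\|_1\le C/W$.

**High frequencies.** The Fourier transform of $P$ satisfies

$$|\hat P(\xi)|^2=\prod_m\cos^2\big(\pi w_m\langle\xi,u_m'\rangle\big).$$

Write $|t|_{\mathbb T}$ for the distance from $t$ to $\mathbb Z$, and suppose $|\xi_i|_{\mathbb T}\ge2/W$. Whatever the other bits are, at least one value of $u_{mi}$ makes $t:=\langle\xi,u_m'\rangle$ satisfy $|t|_{\mathbb T}\ge1/W$. For such $t$, summing a geometric series gives

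$$|\mathbb Ee^{2\pi\mathrm iw_mt}|\le(2W|t|_{\mathbb T})^{-1}\le1/2.$$

Thus $\mathbb E\cos(2\pi w_m\langle\xi,u_m'\rangle)\le3/4$, and each squared cosine has mean at most $7/8$. By independence,

$$\mathbb E|\hat P(\xi)|^2\le(7/8)^K\qquad\text{whenever }|\xi_i|_{\mathbb T}\ge2/W.\tag{3}$$

**Low frequencies.** Fix a Schwartz function $\omega$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-2,2]$, and vanishes outside $[-3,3]$. Define $k(n):=\omega(n/W)/W$ for $n\in\mathbb Z$. By Poisson summation, $0\le\hat k\le1$, and $\hat k(t)=1$ when $|t|_{\mathbb T}\le2/W$. Moreover $\|\nabla k\|_1\le W^{-1}\int|\omega'|$.

Write $P=k*P+P'$, with convolution in coordinate $i$. Then $\|\nabla(k*P)\|_1\le C/W$. By Parseval's identity and (3), $\mathbb E\|P'\|_2^2\le(7/8)^K$.

The function $\nabla P$ is supported on at most $(KW+2)^d$ points. Applying the Cauchy–Schwarz inequality on this support gives

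$$\mathbb E\|\nabla P\|_1\le C/W+2(KW+2)^{d/2}(7/8)^{K/2}.$$

Since $W\ge d$, the last term is at most $1/W$ when $C_1$ is large. ∎

*Proof of Proposition 5.* Take $W:=\lceil8C_2q^2R\rceil$ and $K$ as in Lemma 12. Let $\mathcal S$ be the support of $G$, and let $\mathcal B:=\{-2qR,\dots,2qR\}^q$.

For each $z\in\mathcal B$, Lemma 12 gives $\mathbb P(G+z\notin\mathcal S)\le1/4$. By averaging, there is $g\in\mathcal S$ for which

$$\mathcal D:=\{z\in\mathcal B:g+z\in\mathcal S\}$$

has at least $3|\mathcal B|/4$ elements.

Let $e\in\mathbb Z^q$ satisfy $\|e\|_\infty\le R$. The sets $\mathcal D$ and $e-\mathcal D$ both lie in $\mathcal B\cup(e+\mathcal B)$, which has at most

$$\Big(1+\frac{qR}{4qR+1}\Big)|\mathcal B|\le\frac54|\mathcal B|$$

elements. So the two sets intersect, and $2g+e$ is a sum of two elements of $\mathcal S$. It is therefore the vector of pair counts of a pseudocoreset $\nu$ with at most $2K$ points and mass at most $2KW$.

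Define $a$ to have pair coordinates $2g$, all linear coordinates equal to $2KW+R$, and mass coordinate $(d+1)(2KW+2R)$. Given an integer vector $y$ within distance $R$ of $a$, first match its pair coordinates by such a $\nu$. Next match its $i$th linear coordinate by adding a weight in $[0,2KW+2R]$ at the unit vector $e_i$. Finally match its mass by adding a nonnegative weight at the origin. These additions do not change the pair counts.

The resulting size is at most $2K+d+1$. Since $R\ge d$, we have $W\le CR^5$. Hence the size is at most $Cd\log R$, and $\|a\|_\infty\le CR^8$. ∎

## D Verification of the Margin

### D.1 Proof of Proposition 6(a)

Let $\gamma:=e^{-3\beta}/3$ and $t:=\gamma/(1-\gamma)\le e^{-3\beta}/2$. Let $x^S$ denote $x$ with the bits in $S$ flipped. Applying the inverse of the bit-flip channel to $P_\theta$ gives a signed measure of total mass one. Its value at $x$ is a positive multiple of

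$$\sum_{S\subseteq[d]}(-t)^{|S|}\,\frac{P_\theta(x^S)}{P_\theta(x)}.\tag{4}$$

It suffices to show that (4) is positive. If so, draw $X$ from this measure; then $Z_i:=\gamma+(1-2\gamma)X_i$ witnesses the margin.

We adapt the standard induction for lattice gases at small activity, which goes back to Dobrushin (see [20]). The ratio in (4) equals

$$\exp\Big(\sum_{j\in S}h_j+\sum_{\{j,l\}\subseteq S}J_{jl}\Big),\qquad|h_j|\le\beta,\quad|J_{jl}|=|\theta_{jl}|.$$

For $V\subseteq[d]$, define

$$\Xi_V(\lambda):=\sum_{S\subseteq V}(-1)^{|S|}\prod_{j\in S}\lambda_j\prod_{\{j,l\}\subseteq S}e^{J_{jl}}.$$

Call $\lambda$ *admissible for $V$* if $0\le\lambda_j\le t\exp\big(\beta+\sum_{l\notin V}|J_{jl}|\big)$ for all $j\in V$. We prove by induction on $|V|$ that admissibility implies

$$\Xi_V(\lambda)>0\qquad\text{and}\qquad\Xi_V(\lambda)/\Xi_{V\setminus i}(\lambda)\in[1/2,1]\quad\text{for all }i\in V.$$

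The empty case is immediate. Fix $i\in V$ and put $V':=V\setminus i$. For $s\in[0,1]$, the vector $\lambda^{(s)}_j:=\lambda_je^{sJ_{ij}}$ is admissible for $V'$. Since $\Xi_{V'}$ is affine in each variable, the induction hypothesis gives

$$\lambda_j\,\partial_j\log\Xi_{V'}=1-\Xi_{V'\setminus j}/\Xi_{V'}\in[-1,0]$$

along this path. Integrating over $s$ yields $0<\Xi_{V'}(\lambda^{(1)})\le e^\beta\,\Xi_{V'}(\lambda)$. Finally,

$$\Xi_V(\lambda)=\Xi_{V'}(\lambda)-\lambda_i\,\Xi_{V'}(\lambda^{(1)}),$$

and $\lambda_ie^\beta\le te^{3\beta}\le1/2$. This completes the induction. The sum (4) is the case $V=[d]$ and $\lambda_j=te^{h_j}$. ∎

### D.2 Proof of Proposition 6(b)

Use the notation of Supp. B.2 with $\tau=\mathbb E_P\phi$, and let $\hat P$ be the empirical distribution. The matrix $H(P)-H_\star$ is diagonal with entries at most $1$, so $\|H(P)\|_A\le C_\gamma\log d$. Also $\|A^{-1/2}v(x)\|_2^2\le C_\gamma d$ for all $x$. Therefore the independent centered matrices

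$$X_n:=A^{-1/2}\big(v(x_n)v(x_n)^T-H(P)\big)A^{-1/2}$$

satisfy $\|X_n\|\le L:=C_\gamma d$ and $\|\sum_n\mathbb EX_n^2\|\le\sigma^2:=C_\gamma Nd\log d$. The matrix Bernstein inequality [21] states that

$$\mathbb P\Big(\Big\|\sum_nX_n\Big\|\ge s\Big)\le2(d+1)\exp\Big(-\frac{s^2}{2\sigma^2+2Ls/3}\Big).$$

Taking $s=N\alpha/2$ shows that $\|H(\hat P)-H(P)\|_A\le\alpha/2$ with the stated probability. On this event,

$$H(\hat P)\equiv H_\star+\big(H(\hat P)-H(P)\big)$$

is feasible by Lemma 10(c). The witnessing measure has mass one, so $\hat\tau$ has margin $\gamma/2$. ∎
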